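\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float,algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcC}{\mathcal C}
\newcommand{\bfv}{{\bf v}}
\newcommand{\bfw}{{\bf w}}
\newcommand{\hi}{{\rm hi}}
\newcommand{\lo}{{\rm lo}}

\title{The Simple Strategy-Iteration Method is Strongly Polynomial for Deterministic Games of Polynomial Interaction Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the simple strategy-iteration method, which uses Dantzig's pivot rule, on turn-based deterministic discounted games. Mei, Sun, and Ye proved it strongly polynomial on forward games, in which no cycle involves both players. We give a structural bound for every deterministic game. The interaction rank $\rho$ of a game graph is the rank of the matrix of determinants $\det(I-zP^{(\sigma,\tau)})$, indexed by the strategies of the two players. With $n$ states and $m$ actions, the method stops after $O(\rho\,n^4m^2\log^2n)$ iterations, for all costs and discount factors, and the exponent of $\rho$ is optimal. Forward games have rank one. They are also level zero of a hierarchy whose level $h$ allows control to return to the pivoting player $h$ times along the cycles of a strategy profile. The method is strongly polynomial on each fixed level, and its worst case is $(n/h)^{\Theta(h)}$ iterations for $1\le h\le n/14$ and $m\le n^2$. In contrast, being close to a forward game guarantees nothing: adding one backward action to an acyclic game can force $2^{\Omega(n)}$ iterations.
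\end{abstract}

\section{Introduction}

In a Turn-Based Deterministic Game (TBDG), two players move a token along a directed graph. Player 1 minimizes the discounted cost of the play and Player 2 maximizes it. The simple strategy-iteration method is the two-player form of the simplex method with Dantzig's rule: Player 1 brings in an action of most negative reduced cost, and Player 2 responds optimally. The method is strongly polynomial when no cycle is shared by the players \cite{MSY}, and exponential in general \cite{Mei,QY}. We ask how its running time depends on the way cycles are shared. We begin with the model.

\begin{defi}[{\bf TBDG}]
A TBDG has a set $\mcS=\mcS^1\cup\mcS^2$ of $n\ge2$ states, partitioned between the players, a set $\mcA$ of $m$ actions, and a discount factor $\gamma\in(0,1)$. Action $a$ leads from state $s(a)$ to state $t(a)$ at a real cost $c_a$. Every state has an outgoing action, and $\mcA^i=\{a:s(a)\in\mcS^i\}$.
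\end{defi}

A \emph{strategy} selects one action at each state of a player, and we identify it with the set of selected actions. We write $\sigma$ for a strategy of Player 1, $\tau$ for one of Player 2, and $\pi=(\sigma,\tau)$ for a \emph{profile}. The \emph{value} $v^\pi_s$ is $\sum_{j\ge0}\gamma^jc_{b_j}$, where $b_0,b_1,\dots$ is the play from $s$ under $\pi$. An \emph{optimal counter strategy} against $\sigma$ is a $\tau$ that maximizes every coordinate of $\bfv^{(\sigma,\tau)}$.

Cycles are directed and simple. A cycle is \emph{mixed} if it contains states of both players, and a \emph{forward game} \cite{MSY} is a TBDG without mixed cycles. Let $P^\pi_{st}=1$ if $\pi$ moves from $s$ to $t$, and $P^\pi_{st}=0$ otherwise.

\begin{defi}[{\bf Interaction rank}]
The \emph{interaction matrix} $D$ has a row for each $\sigma$, a column for each $\tau$, and entries
\begin{equation}\label{eq:D}
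D(\sigma,\tau)=\det\bigl(I-zP^{(\sigma,\tau)}\bigr)=\prod_{C\text{ cycle of }(\sigma,\tau)}\bigl(1-z^{|C|}\bigr),
\end{equation}
where $z$ is an indeterminate. The \emph{interaction rank} $\rho$ is the rank of $D$ over $\mathbb Q(z)$.
\end{defi}

The product formula follows by putting $P^{(\sigma,\tau)}$ in block triangular form. The rank depends only on the graph and on who owns each state. In a forward game, \eqref{eq:D} is a function of $\sigma$ times a function of $\tau$, so $\rho=1$. A two-state mixed cycle that either player may leave gives, up to a common factor, the matrix $\bigl(\begin{smallmatrix}1-z^2&1\\1&1\end{smallmatrix}\bigr)$ of rank two. The following graph parameters will be used to bound $\rho$.

\begin{defi}[{\bf Entry states and alternation number}]
The \emph{entry set} of a family of state-disjoint cycles consists of the states on these cycles whose predecessor on the cycle belongs to the other player. It contains equally many states of each player. An \emph{entry state} is a member of some entry set. The \emph{alternation number} $h$ is the largest number of Player 1 states in an entry set.
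\end{defi}

Thus $h$ is the largest number of times that control passes from Player 2 to Player 1 along the cycles of one profile. Forward games are exactly those with $h=0$.

\subsection{Literature and background}

For a fixed discount factor, Ye \cite{Ye} proved that Dantzig's rule is strongly polynomial on Markov decision processes (MDPs). Hansen, Miltersen, and Zwick \cite{HMZ} obtained such a bound for strategy iteration on games, and Jia, Wen, and Ye \cite{JWY} treated the single-switch method considered here. Post and Ye \cite{PY} removed the dependence on the discount factor for deterministic MDPs, and Hansen, Kaplan, and Zwick \cite{HKZ} sharpened their bound. Mei, Sun, and Ye \cite{MSY} extended the Post--Ye analysis to forward games, obtaining $O(n^3m^2\log^2n)$ iterations and $O(n^6m^4\log^4n)$ simplex pivots in total.

Mei \cite{Mei} and Qiao and Yao \cite{QY} then proved exponential lower bounds for general TBDGs. Their counters contain linearly many disjoint mixed cycles. Qiao and Yao also found two further strongly polynomial classes. In one, the condensation graph has bounded height, and each Player 2 state in a mixed strongly connected component (SCC) has at most one action inside it. In the other, the height is logarithmic, and SCC sizes and out-degrees are bounded. These classes are incomparable with ours, which allow any height and allow large SCCs in which both players have many choices. For an arbitrary TBDG, the only earlier bound on the method that we know to be independent of the costs and of $\gamma$ is the count of Player 1's strategies.

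The complexity of the games themselves is a separate question. Kozachinskiy \cite{Koz} gave a deterministic $(2+\sqrt2)^nn^{O(1)}$ algorithm. Lu, Xiao, and Fang \cite{LXF} recently gave a strongly polynomial one, using a fixed-point search adapted from work of OpenAI. Neither result bounds the path taken by Dantzig's rule. Our contributions are as follows.

\begin{itemize}
\item On every TBDG, the method takes $O(\rho\,n^4m^2\log^2n)$ iterations, although it never computes or uses $\rho$. The precise form of this bound (Theorem~\ref{thm:rank}) contains the bounds of \cite{MSY} quoted above.
\item The method is therefore strongly polynomial when $h$ is bounded or there are $O(\log n)$ entry states, and it never takes more than $2^nm^{O(1)}$ iterations (Corollary~\ref{cor:alt}). It even suffices to bound the total alternation of the SCCs met by any one path (Corollary~\ref{cor:chain}).
\item The exponent of $\rho$ cannot be lowered, and the worst case at alternation number $h$ is $(n/h)^{\Theta(h)}$ (Theorem~\ref{thm:counter}).
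\item One action added to an acyclic game can make the method exponential (Theorem~\ref{thm:back}). Hence the number of actions that must be deleted to obtain a forward game cannot replace $h$.
\end{itemize}

The obstacle beyond forward games is that Player 2 may leave a cycle that a pivot has just closed, which cancels the progress on which the Post--Ye analysis relies. We do not try to recover that progress. Instead we pair each strategy of the run with the responses from \emph{earlier} iterations. If the run is long, most of these pairs contain a cycle of a kind absent from the actual profiles, and this produces a large nonsingular submatrix of $D$.

The separate treatment of path and cycle pivots comes from \cite{PY,MSY}. Bounding a sequence by a triangular matrix of determinants is the idea behind the skew Bollob\'as inequality \cite{Fra}, and low-rank connectivity matrices are used in parameterized algorithms \cite{BCKN}. Lemma~\ref{lem:scale} is a variant of a lemma of Goemans reported in \cite{Rad}. A related count of numerical scales appears in \cite{LXF}.

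Subsection~\ref{sec:prelim} records standard facts. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:summary} concludes.

\subsection{Preliminaries}\label{sec:prelim}

For $\bfw\in\mathbb R^n$, the \emph{reduced cost} of action $a$ is $r_a(\bfw)=c_a+\gamma w_{t(a)}-w_{s(a)}$. For a cycle $C$, we write $r(C)=\sum_{a\in C}r_a$.

\begin{prop}\label{prop:basic}
The following hold in every TBDG.
\begin{enumerate}[label=(\roman*)]
\item If $b_0,b_1,\dots$ is the play from $s$ under $\pi$, then $v^\pi_s-w_s=\sum_{j\ge0}\gamma^jr_{b_j}(\bfw)$ for every $\bfw$. Also, $r_a(\bfv^\pi)=0$ for $a\in\pi$.
\item Every $\sigma$ has an optimal counter strategy $\tau$, and $r_a(\bfv^{(\sigma,\tau)})\le0$ for $a\in\mcA^2$. If also $r_a(\bfv^{(\sigma,\tau)})\ge0$ for $a\in\mcA^1$, then both strategies are optimal.
\item The simplex method with Dantzig's rule finds an optimal counter strategy in $O(n^3m^2\log^2n)$ pivots.
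\end{enumerate}
\end{prop}

Part (i) is a telescoping sum. For (ii) see \cite{HMZ}, and for (iii) see \cite{PY}.

\section{Simple strategy-iteration algorithm and the rank bound}\label{sec:upper}

We first state the method of \cite{JWY,MSY}. All ties may be broken arbitrarily.

\begin{algorithm}[H]
\caption{Simple strategy iteration}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A strategy $\sigma_0$. Set $k=0$.
\STATE Find an optimal counter strategy $\tau_k$ against $\sigma_k$. Put $\pi_k=(\sigma_k,\tau_k)$, $\bfv^k=\bfv^{\pi_k}$, and $r^k_a=r_a(\bfv^k)$.
\STATE If $r^k_a\ge0$ for all $a\in\mcA^1$, return $\pi_k$.
\STATE Choose $a_k\in\mcA^1$ minimizing $r^k_a$. Obtain $\sigma_{k+1}$ from $\sigma_k$ by selecting $a_k$ at $s(a_k)$. Increase $k$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

Write $s_k=s(a_k)$ for the state \emph{pivoted} at iteration $k$, and $\Delta_k=-r^k_{a_k}>0$. The first lemma compares two iterates through the crossed profile $(\sigma_l,\tau_k)$.

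\begin{lemma}\label{lem:mono}
We have $\bfv^{k+1}\le\bfv^k$ and $v^{k+1}_{s_k}\le v^k_{s_k}-\Delta_k$. If $k<l$ and $b_0,b_1,\dots$ is the play from $s$ under $(\sigma_l,\tau_k)$, then
\begin{equation}\label{eq:cross}
v^k_s-v^l_s\le\Delta_k\sum_{j:\,b_j\in\sigma_l\setminus\sigma_k}\gamma^j\le\frac{\Delta_k}{1-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Every action of $\pi_{k+1}$ has $r^k_a\le0$, and the play from $s_k$ starts with $a_k$. Proposition~\ref{prop:basic}(i) gives the first two claims. For the third, $\bfv^l\ge\bfv^{(\sigma_l,\tau_k)}$ by the optimality of $\tau_l$. The reduced costs $r^k$ vanish on $\tau_k\cup\sigma_k$ and are at least $-\Delta_k$ on $\sigma_l\setminus\sigma_k$. Apply Proposition~\ref{prop:basic}(i) again.
\end{proof}

In particular, no strategy repeats. Let $K$ be the number of iterations, so that the run is $\pi_0,\dots,\pi_K$, and put
\[
g(k,l)=\sum_{s\in\mcS}(v^k_s-v^l_s).
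\]
We next show that this gap can contract only polynomially many times.

\begin{lemma}\label{lem:scale}
Let $N\ge2$ and $k_1<\dots<k_q<l\le K$. If $g(k_{i+1},l)\le(1-1/N)\,g(k_i,l)$ for all $i<q$, then $q\le8m\lceil3N\ln n\rceil$.
\end{lemma}

\begin{proof}
Put $r=r^l$. For $k<l$, let $d=\bfv^k-\bfv^l$, a nonnegative nonzero vector. Each $a\in\pi_k$ satisfies $r_a=r^l_a-r^k_a=d_{s(a)}-\gamma d_{t(a)}$. Hence, for every action $a$ and cycle $C$ of $\pi_k$,
\begin{equation}\label{eq:d}
d_{s(a)}-d_{t(a)}\le r_a\le d_{s(a)},\qquad \frac{r(C)}{1-\gamma}=\sum_{s\in C}d_s.
\end{equation}
Let $\mu_k$ be the largest of these numbers $r_a$ and $r(C)/(1-\gamma)$. Each state reaches a cycle within $n-1$ steps, so \eqref{eq:d} gives $d_s\le n\mu_k$. Therefore
\[
0<\mu_k\le g(k,l)\le n^2\mu_k.
\]

Let $J=\lceil3N\ln n\rceil$ and retain the indices $k_1,k_{1+J},k_{1+2J},\dots$. From one retained index to the next, the gap falls by a factor of at least $n^3$, so $\mu$ falls by a factor of at least $n$. At most $m$ of these distinct values of $\mu$ have the form $r_a$. The others give cycles $C_1,\dots,C_u$ with $0<r(C_{i+1})\le r(C_i)/n$.

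Let $\chi_i\in\{0,1\}^m$ be the incidence vector of $C_i$. The $n^u$ vectors $\sum_ij_i\chi_i$ with $j_i\in\{0,\dots,n-1\}$ have distinct inner products with $r$, because $(n-1)\sum_{i'>i}r(C_{i'})<r(C_i)$. They are nonnegative integer vectors with coordinate sum at most $un^2$. With $x=u/m$, it follows that
\[
n^{xm}\le\binom{un^2+m}{m}\le\bigl(3n^2(1+x)\bigr)^m.
\]
Thus $n^{x-2}\le3(1+x)$, which forces $x<7$. At most $8m$ indices were retained, so $q\le8mJ$.
\end{proof}

\subsection{Improvement when a pivoted state reaches a cycle}

We divide $\{0,\dots,K\}$ into intervals called \emph{epochs}. The first starts at $0$. If an epoch starts at $k_0$, the next starts at the first $l>k_0$, if there is one, such that one of $s_{k_0},\dots,s_{l-1}$ lies on a cycle of $\pi_l$. This cycle may be mixed, and Player 2 may enter it long after Player 1's last pivot on it.

\begin{lemma}\label{lem:epoch}
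There are $O(nm\log n)$ epochs.
\end{lemma}

\begin{proof}
Let $k_0$ and $l$ be consecutive starting points, and let $C$ be a cycle of $\pi_l$ as in the definition. Choose the largest $k<l$ with $s_k\in C$, so that $k\ge k_0$. All Player 1 actions of $C$ belong to $\sigma_{k+1}$, and $a_k$ is among them. Thus $r^k\le0$ on $C$ and $r^k(C)\le-\Delta_k$. Since $r^l(C)=0$,
\[
g(k,l)\ge\sum_{s\in C}(v^k_s-v^l_s)=\frac{r^l(C)-r^k(C)}{1-\gamma}\ge\frac{\Delta_k}{1-\gamma}\ge\frac{g(k,K)}{n},
\]
where the last inequality follows from \eqref{eq:cross}. Consequently,
\[
g(l,K)\le(1-1/n)\,g(k,K)\le(1-1/n)\,g(k_0,K).
\]
Apply Lemma~\ref{lem:scale}, with $N=n$, to the starting points smaller than $K$.
\end{proof}

\subsection{Improvement within an epoch}

\begin{defi}[{\bf Transient pair}]
A pair of indices $k<l$ is \emph{transient} if no cycle of $(\sigma_l,\tau_k)$ contains an action of $\sigma_l\setminus\sigma_k$.
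\end{defi}

In a forward game, all pairs within an epoch are transient. The next lemma shows that, in any game, each index has few transient predecessors.

\begin{lemma}\label{lem:sparse}
For each $l$, at most $B=8m\lceil3n^2\ln n\rceil$ indices $k<l$ form a transient pair with $l$.
\end{lemma}

\begin{proof}
If the pair is transient, a play of $(\sigma_l,\tau_k)$ uses each action of $\sigma_l\setminus\sigma_k$ at most once. By \eqref{eq:cross}, $g(k,l)\le n^2\Delta_k$. For $k<k'\le l$, Lemma~\ref{lem:mono} then gives
\[
g(k',l)\le g(k,l)-\Delta_k\le(1-1/n^2)\,g(k,l).
\]
Apply Lemma~\ref{lem:scale}, with $N=n^2$, to the list of all such $k$.
\end{proof}

We now use the rank to control the remaining pairs. Let $M$ be the set of Player 1 states that lie on a mixed cycle of the game graph, and let $p=|M|$.

\begin{lemma}\label{lem:rank}
An epoch contains at most $(p+1)(B+1)\rho$ indices.
\end{lemma}

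\begin{proof}
Let the epoch start at $k_0$, and put $W_l=M\cap\{s_{k_0},\dots,s_{l-1}\}$. These sets increase with $l$, so the epoch splits into at most $p+1$ intervals on which $W_l$ is constant. Fix one such interval $L$, with $W_l=W$. It has three properties.
\begin{enumerate}[label=(\alph*)]
\item The strategies $\sigma_l$, $l\in L$, agree on $M\setminus W$.
\item For $l\in L$, no cycle of $\pi_l$ meets $W$.
\item If $k<l$ lie in $L$ and the pair is not transient, then $(\sigma_l,\tau_k)$ has a mixed cycle that meets $W$.
\end{enumerate}
Properties (a) and (b) follow from the definitions of $W$ and of an epoch. For (c), take a cycle containing an action $a\in\sigma_l\setminus\sigma_k$. The state $s(a)$ is one of $s_k,\dots,s_{l-1}$. If the cycle had only Player 1 states, it would be a cycle of $\pi_l$, contrary to the definition of an epoch. So it is mixed, and $s(a)\in W_l=W$.

Select the largest index of $L$, discard its transient predecessors, and repeat with the remaining indices. By Lemma~\ref{lem:sparse}, this selects a set $L'$ of at least $|L|/(B+1)$ indices that contains no transient pair.

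For arbitrary $k,l\in L'$, divide the cycles of $(\sigma_l,\tau_k)$ into three classes. The first consists of cycles with only Player 1 states, and it depends only on $l$. The second consists of cycles that contain a Player 2 state and avoid $W$. Their Player 1 states lie in $M\setminus W$, so by (a) this class depends only on $k$. The third consists of mixed cycles that meet $W$. Grouping the factors of \eqref{eq:D} by class gives
\[
D(\sigma_l,\tau_k)=F_l(z)\,G_k(z)\,H_{lk}(z),
\]
where all three factors are nonzero polynomials.

By (b), $H_{ll}=1$. By (c), $H_{lk}(1)=0$ whenever $k<l$. Thus $H(1)$ is triangular with unit diagonal, and $\det H(z)$ is not the zero polynomial. The matrix $(D(\sigma_l,\tau_k))_{l,k\in L'}$ is therefore nonsingular over $\mathbb Q(z)$. Hence $|L'|\le\rho$ and $|L|\le(B+1)\rho$.
\end{proof}

\subsection{Complexity in terms of the interaction rank}

\begin{thm}\label{thm:rank}
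Consider a TBDG of interaction rank $\rho$ in which $p$ states of Player 1 lie on mixed cycles. For all costs, all $\gamma\in(0,1)$, and every initial strategy, Algorithm~\ref{alg} terminates after
\[
O\bigl((p+1)\,\rho\,n^3m^2\log^2n\bigr)
\]
iterations. Including the computation of counter strategies, $O((p+1)\rho\,n^6m^4\log^4n)$ simplex pivots suffice. In particular, the method is strongly polynomial on every class of games whose interaction rank is polynomially bounded.
\end{thm}

\begin{proof}
Multiply the bounds of Lemmas~\ref{lem:epoch} and~\ref{lem:rank}, and then use Proposition~\ref{prop:basic}(iii).
\end{proof}

For forward games, $p=0$ and $\rho=1$, which gives \cite[Theorem 1]{MSY}.

\subsection{Games of small interaction rank}

Although $D$ may be exponentially large, its rank can be bounded directly from the graph.

\begin{lemma}\label{lem:entry}
The interaction rank is at most the number of distinct entry sets, including the empty set.
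\end{lemma}

\begin{proof}
Expand the determinant of $A=I-zP^{(\sigma,\tau)}$ along the rows in $\mcS^1$:
\[
D(\sigma,\tau)=\sum_{J\subseteq\mcS,\ |J|=|\mcS^1|}\pm\det A[\mcS^1,J]\,\det A[\mcS^2,\mcS\setminus J].
\]
The first minor depends only on $\sigma$, the second only on $\tau$, and the sign only on $J$. So each $J$ contributes a matrix of rank at most one. Suppose its term is nonzero for some profile. Then there is a permutation $f$ of $\mcS$ with $f(\mcS^1)=J$ such that each $f(s)$ is either $s$ or the successor of $s$. The nontrivial cycles of $f$ are disjoint cycles of the graph, and their entry set is the symmetric difference of $J$ and $\mcS^1$. This set determines $J$.
\end{proof}

\begin{cor}\label{cor:alt}
If Player $i$ has $e_i$ entry states and the alternation number is $h\ge1$, then
\[
\rho\le\sum_{j=0}^h\binom{e_1}{j}\binom{e_2}{j}\le\min\left\{\binom{e_1+e_2}{e_1},\ \Bigl(\frac{2n}{h}\Bigr)^{2h}\right\}.
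\]
Thus Algorithm~\ref{alg} is strongly polynomial if $h=O(1)$ or $e_1+e_2=O(\log n)$. On every TBDG it takes $O(2^nn^4m^2\log^2n)$ iterations.
\end{cor}

\begin{proof}
An entry set has $j\le h$ states of each player, which gives the first inequality. The second follows from Vandermonde's identity and from $\sum_{j\le k}\binom nj\le(3n/k)^k$ with $k=2h\le n$. Now apply Theorem~\ref{thm:rank}.
\end{proof}

For example, if $k$ states together touch every action from $\mcS^2$ to $\mcS^1$ that lies on a cycle, then $h\le k$. All other actions are unrestricted, and the graph may be strongly connected.

Staged games may have many mixed cycles in different branches, although one play meets only a few. For an SCC $\mcC$, let $h(\mcC)$ be the alternation number computed from the cycles in $\mcC$. Let $h^*\le h$ be the maximum, over directed paths, of the sum of $h(\mcC)$ over the SCCs that the path meets.

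\begin{cor}\label{cor:chain}
Algorithm~\ref{alg} takes $m^{O(h^*+1)}$ iterations.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:rank} and Corollary~\ref{cor:alt}, there is $Q=m^{O(1)}$, with $Q\ge2n$, such that any game with at most $n$ states, at most $m$ actions, and alternation number $j$ needs fewer than $Q^{j+1}$ iterations.

We use two observations. First, if a set $X$ of states is closed under successors, the pivots in $X$ form a run on the subgame $X$. Second, if some Player 1 states are not pivoted during a stretch of a run, we may delete their unused actions and give them to Player 2. The stretch is then an initial segment of a run on the new game.

Write $K(X)$ for the number of pivots in a set $X$, and call $\mcC$ mixed if $h(\mcC)\ge1$. Between pivots in mixed SCCs, we may give all their states to Player 2, which leaves a forward game. So for closed $X$,
\[
K(X)+1\le Q\Bigl(1+\sum_{\text{mixed }\mcC\subseteq X}K(\mcC)\Bigr).
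\]
Let $X_\mcC$ be the closed set of states outside $\mcC$ that are reachable from $\mcC$. Between pivots in $X_\mcC$, consider the subgame $\mcC\cup X_\mcC$ and give $X_\mcC$ to Player 2. This yields
\[
K(\mcC)\le Q^{h(\mcC)+1}\bigl(K(X_\mcC)+1\bigr).
\]
Since $h^*(X_\mcC)\le h^*(X)-h(\mcC)$, induction on $h^*(X)$ gives $K(X)+1\le Q^{4h^*(X)+1}$.
\end{proof}

\section{Lower bounds beyond forward games}\label{sec:lower}

Both games in this section have integer costs and an absorbing state $o$, whose only action is a zero-cost loop. In both, Player 2 can reach $o$ from every state against every $\sigma$. We analyze them without discounting and then transfer the run to a discount factor close to one.

Call $\sigma$ \emph{proper} if every cycle in $\sigma\cup\mcA^2$, other than the loop at $o$, has negative total cost. For proper $\sigma$, let $w_s$ be the largest cost of a path from $s$ to $o$ in $\sigma\cup\mcA^2$. Then
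\begin{equation}\label{eq:w}
w_o=0,\qquad w_s=\max\{c_a+w_{t(a)}:a\in\sigma\cup\mcA^2,\ s(a)=s\}\quad(s\ne o).
\end{equation}
These equations have no other solution. Indeed, any solution bounds all path costs from above, and its maximizing actions lead to $o$ because they cannot form a negative cycle.

Put $\bar r_a=c_a+w_{t(a)}-w_{s(a)}$. An \emph{undiscounted pivot} brings in an action of $\mcA^1$ with the smallest $\bar r_a$, provided that this number is negative. It preserves properness, since $\bar r\le0$ on $\sigma\cup\mcA^2$ and every new cycle contains the entering action.

\begin{lemma}\label{lem:transfer}
Suppose $|c_a|\le U$ for all $a$, where $U\ge1$, and $1-\gamma\le1/(8n^2U)$. At a proper strategy that admits an undiscounted pivot, Algorithm~\ref{alg} performs an undiscounted pivot.
\end{lemma}

\begin{proof}
Since $|w_s|\le nU$, we have $|r_a(\bfw)-\bar r_a|\le1/(8n)$. Both reduced costs vanish on the loop at $o$. Apply Proposition~\ref{prop:basic}(i) to a play of $(\sigma,\tau)$. The actions before its cycle contribute at most $1/8$. Any cycle other than the loop contains an action with $\bar r_a\le-1$, so each traversal contributes at most a positive multiple of $1/8-\gamma^n<0$. Thus $v^{(\sigma,\tau)}_s\le w_s+1/8$ for every $\tau$. If $\tau$ attains the maxima in \eqref{eq:w}, the play reaches $o$ and $v^{(\sigma,\tau)}_s\ge w_s-1/8$.

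The values under an optimal counter strategy are therefore within $1/8$ of $\bfw$, and the reduced costs are within $3/8$ of the integers $\bar r_a$. The claim follows.
\end{proof}

We describe states by equations. For instance, $s=\min\{t+c,\ t'+c'\}$ means that Player 1 owns $s$, with actions to $t$ and $t'$ of costs $c$ and $c'$. A maximum denotes a Player 2 state. In calculations, the name of a state also stands for its value in \eqref{eq:w}.

\subsection{Optimality of the dependence on rank and alternation}

The first game is a counter in base $d$. It orders the pivots by two-state cycles that Player 2 can leave. This device appears in Friedmann's work \cite{Fri} and is the return gate of \cite{Mei,QY}.

\begin{thm}\label{thm:counter}
For every $h\ge1$ and even $d\ge2$, there is a TBDG with $n\le7hd$ states, at most $3n$ actions, alternation number $h$, and rank $\rho\le(2d+1)^h$, on which Algorithm~\ref{alg} takes at least $d^h$ iterations from a suitable initial strategy. Consequently:
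\begin{enumerate}[label=(\roman*)]
\item no iteration bound $\rho^\theta m^{O(1)}$ holds for a fixed $\theta<1$;
\item for $1\le h\le n/14$, the worst case over games with at most $n$ states, at most $n^2$ actions, and alternation number at most $h$ is $(n/h)^{\Theta(h)}$ iterations.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\lambda_i=(hd+1)(2d)^{h-i}$ and $\kappa_{ij}=id-j+1$. The states $y_{0,0}$ and $y_{0,1}$ each have one action, leading to $o$ at costs $\lambda_0$ and $0$, respectively. For $1\le i\le h$ and $b\in\{0,1\}$, define
\begin{align*}
u_i&=\min\{g_{ibj}:b\in\{0,1\},\ 1\le j\le d\},\\
g_{ibj}&=\max\{y_{i-1,b}+2(d-j)\lambda_i,\ u_i-\kappa_{ij}\}&&(1\le j\le d),\\
x_i&=\max\{y_{i-1,0},\ y_{i-1,1}\},\\
z_{ij}&=\max\{u_i+j\lambda_i,\ x_i-j\lambda_i\}&&(0\le j\le d),\\
y_{i,b}&=\min\{z_{ij}:0\le j\le d,\ j\equiv b\pmod 2\}.
\end{align*}
There are $h(3d+5)+3$ states and $h(9d+5)+3$ actions. Apart from the loop at $o$, the only cycles join a state $u_i$ to one of its $2d$ \emph{gates} $g_{ibj}$, and they have negative cost. So all strategies are proper and the alternation number is $h$. Lemma~\ref{lem:entry} gives $\rho\le(2d+1)^h$.

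At a selected gate, the first term attains the maximum. Hence all states other than gates have values divisible by $hd+1$. An improving action at a state $y_{i,b}$ therefore has $\bar r\le-(hd+1)$, whereas an improving action from $u_i$ to $g_{ibj}$ has $\bar r=-\kappa_{ij}\ge-hd$. So a pivot at some $u_i$ occurs only when the strategy is \emph{settled}, meaning that no $y_{i,b}$ has an improving action. The values of a settled strategy are determined by the selected gates.

Consider a settled strategy in which $y_{i-1,0}$ and $y_{i-1,1}$ differ by $\lambda_{i-1}=2d\lambda_i$. Call their indices $b$ \emph{low} and \emph{high} accordingly. Say that level $i$ has digit $t_i=j$ if $u_i$ selects gate $(\text{low},j)$, and digit $t_i=0$ if it selects $(\text{high},d)$. In both cases,
\[
u_i=x_i-2t_i\lambda_i,\qquad z_{ij}=x_i-t_i\lambda_i+|j-t_i|\lambda_i.
\]
Thus $y_{i,0}$ and $y_{i,1}$ differ by $\lambda_i$, and the low index is the parity of $t_i$. The improving actions at $u_i$ are exactly those to $(\text{low},j)$ with $j>t_i$.

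Start from a settled strategy in which every $u_i$ selects $g_{i0d}$. Its digits are $(0,d,\dots,d)$. By the choice of $\kappa_{ij}$, a pivot from a settled strategy takes the largest $i$ with $t_i<d$ and increases $t_i$ by one. Once the strategy has settled again, $y_{i,0}$ and $y_{i,1}$ have exchanged order. If $i<h$, this changes $t_{i+1}$ from $d$ to $0$. No other digit changes, because $d$ is even. So the digits remain defined, and the pivots continue until all of them equal $d$. There are $d$ pivots at $u_1$, and $d$ pivots at $u_{i+1}$ for each one at $u_i$. Lemma~\ref{lem:transfer} now gives at least $d^h$ iterations.

For (i), fix $d$ with $(2d+1)^\theta<d$ and let $h$ grow. For the lower bound in (ii), take $d=2\lfloor n/(14h)\rfloor\ge\max\{2,n/(14h)\}$. The upper bound follows from Theorem~\ref{thm:rank} and Corollary~\ref{cor:alt}, since $(n/h)^h\ge n$ in this range.
\end{proof}

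Statement (i) also follows from Mei's binary counter \cite{Mei}, which visits every strategy of Player 1 and so takes at least $\rho-1$ iterations.

\subsection{An acyclic game with one backward action}

The preceding counter has separate cycles at each level. We now build a game in which all cycles, apart from the loop at $o$, share one action. The game folds the value of one state $q$ times with a tent map and then unfolds it. Repeated folding is a familiar source of exponentially many linear pieces; see \cite{ABGJ} for a related phenomenon in linear programming. Here it stops the value from falling at each breakpoint until three further pivots are made.

Fix $q\ge1$, and put
\[
\delta=3^q,\qquad\eta_i=3^{q-i},\qquad\epsilon_i=\delta-\eta_i,\qquad\beta_i=2^{i-1}\delta.
\]
Note that $0=\epsilon_0<\dots<\epsilon_q<\delta$. Each of two \emph{rails} $b\in\{0,1\}$ has states $x_i^b$ for $0\le i\le q$ and states $u_i^b,y_i^b$ for $1\le i\le q$. Set $x_q^1=o$, and let $y_0^b$ be another name for $x_0^b$. Level $i$, for $1\le i\le q$, is given by
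\begin{align*}
x_{i-1}^0&=\max\{x_i^0-\beta_i,\ x_i^1-\beta_i\},&
x_{i-1}^1&=\min\{x_i^0+\beta_i,\ x_i^1+\beta_i\},\\
y_i^b&=\max\{u_i^b,\ y_{i-1}^1-\beta_i\},&
u_i^b&=\min\{y_{i-1}^0+\beta_i,\ x_i^b+\epsilon_i\}.
\end{align*}
We call the first action of $u_i^b$ \emph{long} and the second \emph{short}. The remaining state is
\begin{equation}\label{eq:back}
x_q^0=\max\{o-2^{q+1}\delta,\ y_q^0-\delta\}.
\end{equation}
The action from $x_q^0$ to $y_q^0$ is the \emph{backward action}. All other actions, except the loop at $o$, advance in the order $y_q,u_q,\dots,y_1,u_1,x_0,\dots,x_{q-1},x_q^0,o$.

To describe the run, define
\[
\phi_q(\xi)=\xi,\qquad\phi_{i-1}(\xi)=|\phi_i(\xi)|-2^{i-2}\quad(2\le i\le q).
\]
Each $\phi_i$ is $1$-Lipschitz and takes integer values exactly at the integers. For noninteger $\xi$, call rail $0$ \emph{high} at level $i$ if $\phi_i(\xi)>0$, and call rail $1$ high otherwise. The other rail is \emph{low}. We abbreviate these labels by $\hi$ and $\lo$. Let $\sigma[\xi]$ be the strategy in which, at every level, $x_{i-1}^1$ moves to $x_i^\lo$, the state $u_i^\hi$ uses its long action, and $u_i^\lo$ uses its short action.

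\begin{lemma}\label{lem:tick}
Let $T$ be an integer with $|T|<2^{q-1}$. If $\sigma[T+\frac12]$ is proper, then the next three undiscounted pivots are unique and lead to $\sigma[T-\frac12]$.
\end{lemma}

\begin{proof}
If $0<|\phi_j(T)|<2^{j-1}$, then $j\ge2$ and $|\phi_{j-1}(T)|<2^{j-2}$. Descending from level $q$, we therefore find a first level $i$ with $\phi_i(T)=0$. At the levels below it, $\phi_{i-1}(T)=-2^{i-2}$ and $\phi_j(T)=2^{j-1}$ for $j\le i-2$. Thus $|\phi_j(T)|\ge1$ for all $j\ne i$, and these functions have constant sign on $[T-\frac12,T+\frac12]$. On this interval, each $\phi_j$ with $j\ge i$ is linear with slope $\pm1$, and $\phi_i$ changes sign. So the two strategies differ exactly at the three Player 1 states of level $i$.

From now on, the labels high and low refer to $\sigma[T+\frac12]$. We show that the pivots occur at $x_{i-1}^1$, $u_i^\lo$, and $u_i^\hi$, in this order. We treat together the strategies obtained after zero, one, and two of these switches. For each, we set
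\[
x_q^0=4\delta T-\eta_{i-1},
\]
evaluate the other states through the acyclic part, and finally check \eqref{eq:back}.

\emph{The $x$-states.} Put $Z_j=x_j^0-x_j^1$. Whenever $x_j^\hi\ge x_j^\lo$ and $j\ne i$, we have $Z_{j-1}=|Z_j|-2\beta_j$. Descending induction gives
\[
Z_j=4\delta\,\phi_j\bigl(T-\eta_{i-1}/(4\delta)\bigr)\qquad(j\ge i).
\]
Writing $X=x_i^\lo$, we obtain $x_i^\hi=X-\eta_{i-1}$. Hence $x_{i-1}^0=X-\beta_i$, and $x_{i-1}^1$ is either $X+\beta_i$ or $X+\beta_i-\eta_{i-1}$. Continuing the induction below level $i$ gives $|Z_j-4\delta\phi_j(T)|\le\delta$ for all $j\ge1$. In particular,
\begin{equation}\label{eq:margin}
x_j^\hi-x_j^\lo\ge3\delta\qquad(j\ne i).
\end{equation}

Put $E_j^b=y_j^b-x_j^b$, so that $E_0^b=0$. If $j\ne i$ and both $E_{j-1}^b$ lie in $[0,\delta]$, then \eqref{eq:margin} gives
\begin{equation}\label{eq:E}
E_j^\hi=E_{j-1}^0,\qquad E_j^\lo=\max\{\epsilon_j,E_{j-1}^1\}.
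\end{equation}
At such a level, the unused actions of $x_{j-1}^1$ and $u_j^\lo$ have positive reduced cost. The unused action of $u_j^\hi$ has reduced cost $\epsilon_j-E_{j-1}^0$.

\emph{Levels below $i$.} By \eqref{eq:E}, $0\le E_j^b\le\epsilon_j$ for $j<i$, so these levels have no improving action. Also $E_{i-1}^0=\epsilon_{i-1}$. This is immediate for $i=1$, and otherwise it holds because rail $0$ is low at level $i-1$.

\emph{Level $i$.} We have $y_{i-1}^0+\beta_i=X+\epsilon_{i-1}$ and $y_{i-1}^1-\beta_i\le X+\epsilon_{i-1}$. Hence
\[
E_i^\hi=\epsilon_{i-1}+\eta_{i-1}=\delta,\qquad E_i^\lo\in\{\epsilon_i,\epsilon_{i-1}\}.
\]
Until they are made, the switches at $x_{i-1}^1$, $u_i^\lo$, and $u_i^\hi$ have the respective reduced costs
\begin{equation}\label{eq:three}
-\eta_{i-1}=-3\eta_i,\qquad\epsilon_{i-1}-\epsilon_i=-2\eta_i,\qquad\epsilon_i-\delta=-\eta_i.
\end{equation}
Once either of the first two is made, the action it replaced has positive reduced cost.

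\emph{Levels above $i$.} For $j\ge i$, call rail $0$ \emph{live} at level $j$ if $\phi_j$ increases near $T$, and call rail $1$ live otherwise. At level $i$, the live rail is high. For $j>i$, the recursion for $\phi$ shows that the live rail at level $j$ is high if rail $0$ is live at level $j-1$, and low otherwise. Induction with \eqref{eq:E} now gives $E_j^b=\delta$ on the live rail and $0\le E_j^b\le\epsilon_j$ on the other. Every Player 1 action at a level $j>i$ therefore has reduced cost at least $\epsilon_j-\delta=-\eta_j>-\eta_i$.

At level $q$, rail $0$ is live, so $y_q^0-\delta=x_q^0$. Since $x_q^0>-2^{q+1}\delta$, equation \eqref{eq:back} holds. The computed values thus solve \eqref{eq:w}. The first strategy is proper, and each pivot preserves properness, so they are the true values at each step. By \eqref{eq:three}, the pivots occur in the stated order.
\end{proof}

\begin{thm}\label{thm:back}
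For every $q\ge1$, there is a TBDG with $6q+2$ states and at most two actions per state such that:
\begin{enumerate}[label=(\roman*)]
\item deleting one action leaves a graph that is acyclic apart from one absorbing loop;
\item from a suitable initial strategy, Algorithm~\ref{alg} takes at least $3(2^q-1)$ iterations.
\end{enumerate}
Each cost and the discount factor can be written with $O(q)$ bits.
\end{thm}

\begin{proof}
Use the game above, starting from $\sigma_0=\sigma[2^{q-1}-\frac12]$. Rail $0$ is high at every level. In $\sigma_0\cup\mcA^2$, a path that enters a state $x_i^1$ therefore follows rail $1$ to $o$, and all selected short actions lead to such states. So any cycle other than the loop descends through all levels from $y_q^0$ to $x_0^0$, at a cost of at most $\sum_i\beta_i$. It then follows $x_0^0,\dots,x_q^0$, at cost $-\sum_i\beta_i$, and takes the backward action, at cost $-\delta$. Hence $\sigma_0$ is proper.

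Apply Lemma~\ref{lem:tick} successively for $T=2^{q-1}-1,\dots,1-2^{q-1}$. This gives $3(2^q-1)$ undiscounted pivots. By Lemma~\ref{lem:transfer}, Algorithm~\ref{alg} performs all of them when $1-\gamma=1/(8n^2U)$ with $U=2^{q+1}3^q$.
\end{proof}

\section{Summary of contributions}\label{sec:summary}

On every TBDG, simple strategy iteration takes at most a polynomial times the interaction rank in iterations, and the exponent of the rank is optimal. The forward-game theorem is a rank-one case of this bound. Strong polynomiality persists at every fixed alternation number, with worst case $(n/h)^{\Theta(h)}$ as that number grows. It does not survive the addition of one arbitrary action, because that action can close cycles on which control alternates many times.

These optimality statements concern the worst case. The rank need not predict the running time on a particular graph: under disjoint unions, ranks multiply while iteration counts add. Our proofs also use deterministic transitions and a common discount factor. Whether the rank bound extends to action-dependent discount factors is left open.

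\begin{thebibliography}{99}
\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2(1):140--178, 2018.
\bibitem{BCKN} H.~L. Bodlaender, M.~Cygan, S.~Kratsch, and J.~Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. \emph{Inform. and Comput.}, 243:86--111, 2015.
\bibitem{Fra} P.~Frankl. An extremal problem for two families of sets. \emph{European J. Combin.}, 3(2):125--127, 1982.
\bibitem{Fri} O.~Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. \emph{Log. Methods Comput. Sci.}, 7(3), 2011.
\bibitem{HKZ} T.~D. Hansen, H.~Kaplan, and U.~Zwick. Dantzig's pivoting rule for shortest paths, deterministic MDPs, and minimum cost to time ratio cycles. In \emph{Proc. SODA}, 2014.
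\bibitem{HMZ} T.~D. Hansen, P.~B. Miltersen, and U.~Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{J. ACM}, 60(1):1--16, 2013.
\bibitem{JWY} Z.~Jia, Z.~Wen, and Y.~Ye. Towards solving 2-TBSG efficiently. \emph{Optim. Methods Softw.}, 35(4):706--721, 2020.
\bibitem{Koz} A.~Kozachinskiy. Polyhedral value iteration for discounted games and energy games. In \emph{Proc. SODA}, 2021. arXiv:2007.08575.
\bibitem{LXF} T.~Lu, H.~Xiao, and Q.~Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.
\bibitem{Mei} S.~Mei. Simple strategy-iteration with Dantzig's rule is not strongly polynomial on turn-based deterministic games. arXiv:2610.27386, 2026.
\bibitem{MSY} S.~Mei, C.~Sun, and Y.~Ye. The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game. arXiv:2606.29568, 2026.
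\bibitem{PY} I.~Post and Y.~Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \emph{Math. Oper. Res.}, 40(4):859--868, 2015.
\bibitem{QY} X.~Qiao and T.~Yao. A common exponential lower bound for Dantzig and modified simplex in deterministic discounted games. arXiv:2611.22977, 2026.
\bibitem{Rad} T.~Radzik. Newton's method for fractional combinatorial optimization. In \emph{Proc. FOCS}, 1992.
\bibitem{Ye} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.}, 36(4):593--603, 2011.
\end{thebibliography}

\end{document}
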